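# Heavy-Tailed Spectra from a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hodgkinson, Wang and Mahoney (2025) model trained feature matrices by a high-temperature inverse-Wishart ensemble. Their main theorem identifies the limiting spectrum as a free multiplicative convolution. One factor, the reciprocal of the high-temperature Marchenko-Pastur (HTMP) law, has a power law at infinity and an inverse Gamma law at zero. Their proof rests on tridiagonal matrix models, a duality for moments, associated Laguerre polynomials, and asymptotic freeness. Here, we give a short proof that assumes none of these. Changing variables along a flow shows that the error in a loop equation is sub-Gaussian. Applied to the eigenvalues, this gives almost sure convergence in both temperature regimes at once. Applied to the eigenvectors, it gives the free convolution.

## 1. Introduction

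Matrices extracted from trained neural networks often have heavy-tailed spectra even when their entries are light-tailed. Hodgkinson et al. (2025), henceforth HWM, account for this with an ensemble whose eigenvalues repel with strength $\kappa/N$. Their main result (HWM, Theorem 4.3) gives the limiting spectrum and its two tails. The tails are easy to read off once the limit is known. The difficulty lies in proving convergence and identifying the limit, and for these HWM rely on earlier work.

Our aim is to prove the whole theorem directly from the joint density. The argument has three parts:

- **One Inequality.** The divergence of a vector field is small whenever it varies slowly along that field. This takes a few lines to prove and is the only probabilistic estimate we use.
- **One Equation for Both Regimes.** For the field $x/(z+x)$, the divergence is exactly the error in a Riccati equation for the Stieltjes transform. The limiting equation yields the Marchenko-Pastur (MP) law when $\kappa=\infty$ and the HTMP law otherwise.
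- **Covariance by the Same Argument.** On the orthogonal or unitary group, the same inequality yields freeness. No moment assumption is needed, which matters because the spectra are heavy-tailed.

Section 2 reviews earlier approaches. Section 3 sets out the model and the inequality, Section 4 states the results, and Section 5 concludes. Appendices A–D contain the complete proofs.

## 2. The High-Temperature Limit

**Approaches to the HTMP Law.** The reciprocal eigenvalues in the model form a beta-Laguerre ensemble. Three lines of work on this ensemble are closest to ours, and Table 1 compares them.

- **Tridiagonal Models.** HWM use the theorem of Trinh and Trinh (2021a). Its proof starts from the matrix model of Dumitriu and Edelman (2002). It identifies the limiting moments through a duality between high and low temperature, and obtains almost sure convergence by splitting traces into independent sums. The density comes from the work of Ismail et al. (1988) on associated Laguerre polynomials. The MP limit is identified separately.
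- **Riccati Equations.** Allez et al. (2013) found the density by deriving a Riccati equation, linearizing it, and using a Wronskian. Forrester and Mazzuca (2021) reached the same equation from loop equations. These passages to the limit are formal: the first uses a saddle point or Itô calculus, and the second postulates an expansion in $1/N$. Our method of solving the equation is theirs.
- **Dynamics and Transforms.** Trinh and Trinh (2021b) recover the law as the long-time limit of a mean-field diffusion. Nakano et al. (2024) characterize it by its Markov-Krein transform. Both quote the convergence of the ensemble itself.

| Approach | Proves convergence of the ensemble | Source of the density |
|---|---|---|
| Tridiagonal models | ✓ | Associated Laguerre polynomials |
| Riccati equations | × | A Wronskian |
| Dynamics and transforms | × | Earlier work |
| **Flows** (Theorem 4.1) | ✓ | A Wronskian |

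*Table 1. Routes to the HTMP law.*

The covariance statement rests on asymptotic freeness (Voiculescu, 1991). Deriving freeness from loop equations on the group is a known method (Collins et al., 2009; Anderson et al., 2010, §5.4). There, a concentration theorem for Haar measure closes the equations.

**An Approach using Flows.** A loop equation says that a quadratic expression in the spectral measure has mean zero. The usual next step is to prove that the spectral measure concentrates, so that expectations factorize. That step needs a separate tool. For example, the Poincaré inequality of Trinh and Trinh (2021a, §4.2) returns to the tridiagonal model when $\kappa$ is small.

We omit this step. The change of variables that produces a loop equation, run for a finite time, already shows that the quadratic expression itself is small.

Obtaining loop equations by changing variables is standard (Johansson, 1998). Our inequality is an analogue for flows of a bound of Chatterjee (2007) for exchangeable pairs. Chen et al. (2026, Appendix B) also bound Gaussian divergences by a change of variables. We claim no novelty for the inequality, only for the shorter proof it gives here.

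## 3. Modeling Framework

### 3.1. The Matrix Model

The Master Model of HWM has density proportional to $(\det M)^{-\alpha}e^{-\beta\operatorname{Tr}(\Sigma M^{-1})}\pi(M)$. They remove the covariance by writing $M=\Sigma^{1/2}M_I\Sigma^{1/2}$ (HWM, §4.3). Their proof then rotates one factor by an independent Haar matrix (HWM, Appendix E.3). The spectrum in their theorem is therefore that of

$$
M_N=\Sigma_N^{1/2}\,Q_N\Lambda_NQ_N^*\,\Sigma_N^{1/2}. \tag{1}
$$

Here $\Lambda_N=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ holds the eigenvalues of $M_I$. The matrix $Q_N$ is independent of $\Lambda_N$ and Haar distributed on $O(N)$ or $U(N)$. The covariance $\Sigma_N\ge0$ is deterministic, and real in the orthogonal case. Its empirical spectral distribution (ESD) converges weakly to a probability measure $\mu_\Sigma$.

The *high-temperature inverse-Wishart ensemble* is the law on $(0,\infty)^N$ with density

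$$
q(\lambda)\propto\prod_{i}\lambda_i^{-\alpha_N}e^{-\beta_N/\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|^{\kappa_N/N}. \tag{2}
$$

Set

$$
c_N=\kappa_N/2,\qquad \theta_N=\alpha_N-c_N-1,\qquad \gamma_N=c_N/\theta_N .
$$

The parameter $\beta_N$ only fixes the scale. We take $\beta_N=\theta_N$, which is the normalization of HWM, Theorem 4.1.

We assume that $\kappa_N\to\kappa\in(0,\infty]$ and $\gamma_N\to\gamma\in(0,1]$. Integrability of (2) rules out $\gamma>1$. As in HWM, we take $\gamma<1$ when $\kappa$ is finite, and in that case we write

$$
c=\frac\kappa2,\qquad \theta=\frac{\kappa}{2\gamma},\qquad a=\theta-c>0 .
$$

*Remark 3.1.* The rotation appears in the proof of HWM but not in their statement, and it cannot be dropped. Let $\pi$ be Lebesgue measure on positive diagonal matrices, with fixed $\alpha>3$ and $\beta>0$. Then $M_I$ has independent entries with an inverse Gamma law $\rho$. Let $\Sigma_N$ be diagonal with entries alternating between $1$ and $2$. The limiting spectrum is the law of a product of independent variables. Its second moment exceeds that of $\mu_\Sigma\boxtimes\rho$ by $\operatorname{Var}(\mu_\Sigma)\operatorname{Var}(\rho)>0$.

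### 3.2. The Flow Inequality

Let $\Omega$ be an open subset of $\mathbb R^N$ with Lebesgue measure, or a compact matrix group with Haar measure. For a vector field $V$, write $Vf$ for the derivative of $f$ along $V$. The following lemma is proved in Appendix A.

**Lemma 3.2 (Flow Inequality).** *Let $p$ be a smooth positive probability density on $\Omega$. Let $V$ be a smooth vector field whose flow exists in $\Omega$ for all real times, and put $H=\operatorname{div}V+V\log p$. If $|VH|\le L$ everywhere, with $L>0$, then under $p$,*

$$
\mathbb P(|H|\ge r)\le 2e^{-r^2/(2L)},\qquad r>0 .
$$

### 3.3. The Objects in the Limit

The theorem is phrased in terms of the Tricomi function and free convolution. We recall the properties of each that we use.

**The Tricomi Function.** Write $U(w)=U(c,1-a,w)$, where $a,c>0$ and $\theta=a+c$. We use three facts from DLMF, §13.2.

- **(U1)** $U$ is analytic in $(a,w)$ for $w\ne0$, $|\arg w|<3\pi/2$, and solves Kummer's equation
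$$
wU''+(1-a-w)U'-cU=0. \tag{3}
$$
- **(U2)** In the sector $|\arg w|\le\pi$, we have $U(w)\sim w^{-c}$ as $w\to\infty$, and $U(w)\to\Gamma(a)/\Gamma(\theta)$ as $w\to0$.
- **(U3)** If $a$ is not an integer, there are entire functions $F_1,F_2$, real on $\mathbb R$ and equal to $1$ at $0$, such that
$$
U(w)=\frac{\Gamma(a)}{\Gamma(\theta)}F_1(w)+\frac{\Gamma(-a)}{\Gamma(c)}\,w^aF_2(w).
$$

**Free Convolution.** Two bounded positive operators $A,B$ are *free* under a tracial state $\tau$ if every alternating product of centered polynomials in $A$ and in $B$ has trace zero. If their laws are $\mu$ and $\rho$, then $\mu\boxtimes\rho$ is the law with moments $\tau((AB)^k)$.

For general laws on $[0,\infty)$, let $\mu^K$ denote the image of $\mu$ under $x\mapsto\min(x,K)$. Then $\mu\boxtimes\rho$ is the weak limit of $\mu^K\boxtimes\rho^K$ as $K\to\infty$ (Bercovici and Voiculescu, 1993).

## 4. Heavy-Tailed Spectral Limits

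### 4.1. The Isotropic Spectral Density

We begin with the eigenvalues alone. The following theorem is proved in Appendix B.

**Theorem 4.1 (MP and HTMP).** *Under (2), the ESD of $\Lambda_N^{-1}$ converges weakly, almost surely, to a probability measure with the following density.*

*(a) If $\kappa=\infty$, then with $\gamma_\pm=(1\pm\sqrt\gamma)^2$,*

$$
\rho_{\mathrm{MP}}(x)=\frac{\sqrt{(\gamma_+-x)(x-\gamma_-)}}{2\pi\gamma x},\qquad \gamma_-<x<\gamma_+ .
$$

*(b) If $\kappa<\infty$, then*

$$
\rho_{\mathrm{HTMP}}(x)=\frac{\theta}{\Gamma(c+1)\Gamma(\theta)}\,\frac{(\theta x)^{a-1}e^{-\theta x}}{|U(\theta xe^{i\pi})|^2},\qquad x>0 .
$$

### 4.2. Adding the Covariance

The next statement, proved in Appendix C, does not require the ensemble (2).

**Proposition 4.2 (Covariance).** *In the model (1), suppose that the ESD of $\Lambda_N\ge0$ converges weakly, almost surely, to a probability measure $\rho$. Then the ESD of $M_N$ converges weakly, almost surely, to $\mu_\Sigma\boxtimes\rho$.*

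### 4.3. The Two Tails

These two results give the main theorem of HWM, with almost sure convergence and explicit constants. Appendix D contains the deduction.

**Theorem 4.3 (Main Theorem).** *Under (1) and (2), the ESD of $M_N$ converges weakly, almost surely, to $\mu_\Sigma\boxtimes\rho$. Here $\rho(x)=x^{-2}\rho_{\mathrm{HTMP}}(1/x)$ if $\kappa<\infty$, and $\rho(x)=x^{-2}\rho_{\mathrm{MP}}(1/x)$ if $\kappa=\infty$. Moreover:*

- ***Upper tail.** If $\kappa=\infty$ and $\gamma<1$, then $\rho$ has bounded support. If $\kappa=\infty$ and $\gamma=1$, then $\rho(x)\sim\pi^{-1}x^{-3/2}$ as $x\to\infty$. If $\kappa<\infty$, then*
$$
\rho(x)\sim\frac{\theta^a\,\Gamma(\theta)}{\Gamma(c+1)\Gamma(a)^2}\;x^{-\frac{\kappa}{2\gamma}-1+\frac\kappa2},\qquad x\to\infty .
$$
- ***Lower tail.** If $\kappa=\infty$, then $\rho$ vanishes near zero. If $\kappa<\infty$, then*
$$
\rho(x)\sim\frac{\theta^{\theta+c}}{\Gamma(c+1)\Gamma(\theta)}\;x^{-\frac{\kappa}{2\gamma}-1-\frac\kappa2}\,e^{-\theta/x},\qquad x\to0^+ .
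$$

## 5. Conclusions

Both limits in the theorem of HWM are determined by loop equations, and Lemma 3.2 shows that each equation holds almost surely in the limit. For the eigenvalues, the two temperature regimes differ only in whether one coefficient, $2\gamma/\kappa$, vanishes. When it does not, the Wronskian of Kummer's equation both selects the solution and supplies its density.

## References

Allez, R., Bouchaud, J.-P., Majumdar, S. N., and Vivo, P. Invariant β-Wishart ensembles, crossover densities and asymptotic corrections to the Marčenko-Pastur law. *J. Phys. A*, 46:015001, 2013.

Anderson, G. W., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Bercovici, H. and Voiculescu, D. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.*, 42:733–773, 1993.

Chatterjee, S. Stein's method for concentration inequalities. *Probab. Theory Related Fields*, 138:305–321, 2007.

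Chen, F., Chewi, S., Lu, J., and Zhang, M. S. Sharp Gaussian divergence and Bernstein-Markov inequalities. arXiv:2609.32851, 2026.

Collins, B., Guionnet, A., and Maurel-Segala, E. Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.*, 222:172–215, 2009.

DLMF. *NIST Digital Library of Mathematical Functions*, §13.2, in particular equations 1, 6, 20–22 and 42.

Dumitriu, I. and Edelman, A. Matrix models for beta ensembles. *J. Math. Phys.*, 43:5830–5847, 2002.

Forrester, P. J. and Mazzuca, G. The classical β-ensembles with β proportional to 1/N: from loop equations to Dyson's disordered chain. arXiv:2102.09201, 2021.

Hodgkinson, L., Wang, Z., and Mahoney, M. W. Models of heavy-tailed mechanistic universality. *ICML*, 2025. arXiv:2506.03470.

Ismail, M. E. H., Letessier, J., and Valent, G. Linear birth and death models and associated Laguerre and Meixner polynomials. *J. Approx. Theory*, 55:337–348, 1988.

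Johansson, K. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 91:151–204, 1998.

Nakano, F., Trinh, H. D., and Trinh, K. D. Classical beta ensembles and related eigenvalues processes at high temperature and the Markov–Krein transform. arXiv:2412.01015, 2024.

Trinh, H. D. and Trinh, K. D. Beta Laguerre ensembles in global regime. *Osaka J. Math.*, 2021a. arXiv:1907.12267.

Trinh, H. D. and Trinh, K. D. Beta Laguerre processes in a high temperature regime. *Stochastic Process. Appl.*, 2021b. arXiv:2004.14613.

Voiculescu, D. Limit laws for random matrices and free products. *Invent. Math.*, 104:201–220, 1991.

## Appendix A. Proof of Lemma 3.2

Let $T_t$ be the flow of $V$, and let $J_t$ be its Jacobian. Liouville's formula and the bound $|H(T_ux)-H(x)|\le L|u|$ give, for every real $t$,

$$
p(T_tx)J_t(x)=p(x)\exp\int_0^tH(T_ux)\,du\;\ge\;p(x)\,e^{tH(x)-Lt^2/2}.
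$$

The left side integrates to one, so $\mathbb E\,e^{tH}\le e^{Lt^2/2}$. Apply Markov's inequality with $t=\pm r/L$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. The Loop Equation

The ordered reciprocals $x_i=1/\lambda_i$ lie in $\Omega=\{0<x_1<\dots<x_N\}$ and have density

$$
p(x)\propto\prod_ix_i^{b_N}e^{-\theta_Nx_i}\prod_{i<j}(x_j-x_i)^{2c_N/N},\qquad b_N=\theta_N-c_N-1+\frac{2c_N}N .
$$

Let $\nu_N$ be their empirical measure, and put $s_N(z)=\int(z+x)^{-1}\,d\nu_N(x)$.

Fix $z>0$ and move every coordinate with velocity $v(x)=x/(z+x)$. Trajectories cannot cross. They cannot reach $0$ or $\infty$ in finite time, because $0<v(x)/x\le1/z$. The flow of $V=\sum_iv(x_i)\partial_i$ therefore exists in $\Omega$ for all times, and

$$
H=\sum_i\left[\frac z{(z+x_i)^2}+\frac{b_N-\theta_Nx_i}{z+x_i}\right]+\frac{2c_N}N\sum_{i<j}\frac z{(z+x_i)(z+x_j)} .
$$

The last sum equals $\frac z2(N^2s_N^2+Ns_N')$. Hence $H=N\theta_NR_N(z)$, where

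$$
R_N(z)=\gamma_Nzs_N^2+\Big(z+\frac{b_N}{\theta_N}\Big)s_N-1-\Big(\frac1{\theta_N}-\frac{\gamma_N}N\Big)zs_N' .
$$

Put $\varepsilon=\lim1/\theta_N=2\gamma/\kappa\in[0,\infty)$. All coefficients in $R_N$ converge, and $b_N/\theta_N\to1-\gamma-\varepsilon$. Also,

$$
0<s_N\le z^{-1},\qquad |Vs_N|\le z^{-2},\qquad |Vs_N'|\le2z^{-3}.
$$

Thus $|VH|\le C_zN\theta_N$ with $C_z$ independent of $N$, and Lemma 3.2 gives

$$
\mathbb P(|R_N(z)|\ge\delta)\le2\exp\big(-N\theta_N\delta^2/(2C_z)\big).
$$

Since $\theta_N$ is bounded away from zero, these bounds are summable. By Borel-Cantelli, almost surely $R_N(z)\to0$ for every rational $z>0$. Fix such an outcome.

Let $\nu$ be any subsequential vague limit of $\nu_N$ on $[0,\infty)$, and put $s(z)=\int(z+x)^{-1}d\nu(x)$. Along the subsequence, $s_N\to s$ and $s_N'\to s'$, because the integrands vanish at infinity. By continuity in $z$,

$$
\varepsilon zs'=\gamma zs^2+(z+1-\gamma-\varepsilon)s-1,\qquad z>0. \tag{B.1}
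$$

Letting $z\to\infty$ in (B.1) gives $zs(z)\to1$, so $\nu$ has mass one. Next let $m=\nu(\{0\})$, so that $zs\to m$ and $z^2s'\to-m$ as $z\to0^+$. Multiplying (B.1) by $z$ and taking this limit gives $m(\gamma m+1-\gamma)=0$. Hence $m=0$.

It remains to show that (B.1) forces the stated density on $(0,\infty)$. All subsequential limits are then the same probability measure, and the theorem follows. We use Stieltjes inversion: if $s$ extends continuously from the upper half-plane to the negative axis, then $\nu$ has density $-\pi^{-1}\operatorname{Im}s(-x+i0)$ on $(0,\infty)$.

### B.2. Solving the Equation

**The case $\kappa=\infty$.** Here $\varepsilon=0$, and (B.1) is a quadratic with exactly one positive root:

$$
s(z)=\frac{\sqrt{z+\gamma_-}\sqrt{z+\gamma_+}-(z+1-\gamma)}{2\gamma z}.
$$

Analytic continuation and inversion give $\rho_{\mathrm{MP}}$.

**The case $\kappa<\infty$.** Here $\varepsilon=1/\theta$. Define

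$$
u(w)=\exp\Big(-c\int_1^{w/\theta}s(z)\,dz\Big),\qquad w>0 .
$$

At $w=\theta z$, we have $u'=-\gamma su$ and $u''=(\gamma^2s^2-\gamma\varepsilon s')u$. Equation (B.1) therefore says exactly that $u$ solves (3).

By Abel's identity, the Wronskian of two solutions of (3) on either real half-line is a constant multiple of $|w|^{a-1}e^w$. We use this once on each half-line.

On the positive half-line, it gives $(u/U)'=Cw^{a-1}e^w/U^2$ for large $w$. If $C\neq0$, then $|u/U|$ grows exponentially. But $u$ is positive and decreasing, so $u/U=O(w^c)$ by (U2). Hence $C=0$, and $u$ is a multiple of $U$. By analytic continuation,

$$
\gamma\,s(z)\,U(\theta z)=-U'(\theta z),\qquad z\in\mathbb C\setminus(-\infty,0]. \tag{B.2}
$$

On the negative half-line, apply Abel's identity to $U$ and its complex conjugate. This gives

$$
\operatorname{Im}\big(U'\overline U\big)(xe^{i\pi})=\frac{\pi}{\Gamma(c)\Gamma(\theta)}\,x^{a-1}e^{-x},\qquad x>0, \tag{B.3}
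$$

up to the value of the constant. To find that value, let $x\to0^+$. For noninteger $a$, (U3) shows that the left side is asymptotic to $x^{a-1}$ times

$$
\frac{\Gamma(a)}{\Gamma(\theta)}\cdot\frac{a\,\Gamma(-a)}{\Gamma(c)}\,\sin\big(\pi(a-1)\big)=\frac{\Gamma(a)\Gamma(1-a)\sin(\pi a)}{\Gamma(c)\Gamma(\theta)}=\frac\pi{\Gamma(c)\Gamma(\theta)} .
$$

For integer $a$, (B.3) follows by continuity in $a$.

By (B.3), $U$ has no zero on the negative axis. So (B.2) extends $s$ continuously to that axis, and $\nu$ has density

$$
\frac1{\pi\gamma}\,\frac{\operatorname{Im}(U'\overline U)}{|U|^2}(\theta xe^{i\pi})=\rho_{\mathrm{HTMP}}(x),
$$

where we used $\gamma\,\Gamma(c)=\Gamma(c+1)/\theta$. ∎

## Appendix C. Proof of Proposition 4.2

### C.1. Bounded Spectra

Suppose first that $\|\Sigma_N\|,\|\Lambda_N\|\le K$. This case is the classical asymptotic freeness theorem, which we derive from Lemma 3.2. Write $Q=Q_N$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

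A *letter* is a matrix of type $A=f(\Sigma_N)$ or of type $B=Qf(\Lambda_N)Q^*$. The real function $f$ may depend on $N$ and $\Lambda_N$, but the norm of the letter must be bounded by a constant. A *word* is a nonempty product of a fixed number of traceless letters of alternating types.

**Claim.** *Every word $P$ satisfies $\operatorname{tr}P\to0$ almost surely.*

We use induction on the length, and length one is trivial. If the length is odd and at least three, the first and last letters have the same type. Merge them by cyclicity of the trace, and split their product into a traceless letter and a bounded multiple of $I$. This leaves two shorter words.

If the length is even, we may take $P=B_1A_1\cdots B_kA_k$. For each $j$, write $P=C_jB_jD_j$, where $C_j$ and $D_j$ are the products before and after $B_j$. Set

$$
S=\sum_{j=1}^k\big[\operatorname{tr}(C_j)\operatorname{tr}(B_jD_j)-\operatorname{tr}(C_jB_j)\operatorname{tr}(D_j)\big].
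$$

Since $C_1=I$, the first term is $\operatorname{tr}P$. Every other term is a product of normalized traces of shorter words. It therefore suffices to show that $S\to0$.

Condition on $\Lambda_N$. Take $\omega=1$ in the orthogonal case, and each of $\omega=1,i$ in the unitary case. Consider the vector field

$$
V(Q)=\tfrac12(\omega P-\bar\omega P^*)\,Q=\sum_Y\operatorname{Re}\operatorname{Tr}(\omega Y^*P)\,YQ .
$$

Here $Y$ runs over a basis of the Lie algebra that is orthonormal for $\operatorname{Re}\operatorname{Tr}(X^*Y)$. Each field $Q\mapsto YQ$ preserves Haar measure, and the derivative of $B_j$ along it is $YB_j-B_jY$. Thus, with $p=1$,

$$
H=\operatorname{Re}\Big(\omega\sum_j\sum_Y\big[\operatorname{Tr}(Y^*C_jYB_jD_j)-\operatorname{Tr}(Y^*C_jB_jYD_j)\big]\Big).
$$

Summing over the standard basis gives

$$
\sum_YY^*XY=\begin{cases}(\operatorname{Tr}X)I&\text{for }U(N),\\[2pt] \tfrac12\big((\operatorname{Tr}X)I-X^\top\big)&\text{for }O(N).\end{cases}
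$$

Hence $H=gN^2\operatorname{Re}(\omega S)+O(N)$, where $g=1$ or $g=\frac12$, respectively.

The same formula writes $H$ as the real part of a fixed number of terms, each a product of at most two traces. The matrices inside these traces have bounded norm. So do their derivatives along $V$, because $\|V(Q)\|\le\|P\|$. Therefore $|VH|\le CN^2$ for a deterministic constant $C$, and Lemma 3.2 gives

$$
\mathbb P(|H|\ge\delta N^2)\le2e^{-\delta^2N^2/(2C)}.
$$

By Borel-Cantelli, $S\to0$ almost surely. This proves the claim.

Apply the claim to the countably many words made of centered powers of $\Sigma_N$ and $Q\Lambda_NQ^*$. Expanding such a word expresses a mixed moment, up to $o(1)$, through moments with fewer alternations. This is the recursion that determines the mixed moments of free variables. By induction, each $\operatorname{tr}M_N^k$ converges almost surely to the $k$-th moment of $\mu_\Sigma\boxtimes\rho$. All spectra lie in $[0,K^2]$, so weak convergence follows.

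### C.2. Unbounded Spectra

Let $M_N^K$ be (1) with $\Sigma_N,\Lambda_N$ replaced by $\min(\Sigma_N,K),\min(\Lambda_N,K)$. By Appendix C.1, its ESD converges almost surely to $\mu_\Sigma^K\boxtimes\rho^K$.

For positive semidefinite $A$ and $B$, the matrices $A^{1/2}BA^{1/2}$ and $B^{1/2}AB^{1/2}$ have the same eigenvalues. We may therefore truncate each factor while it occupies the middle position. Each truncation is then a Hermitian perturbation whose rank is at most the number of eigenvalues truncated. By interlacing, the spectral distribution functions of $M_N$ and $M_N^K$ differ uniformly by at most

$$
\mu_\Sigma([K,\infty))+\rho([K,\infty))+o(1)
$$

almost surely. Let $N\to\infty$, and then let $K\to\infty$ through the integers. ∎

## Appendix D. Proof of Theorem 4.3

The limit in Theorem 4.1 is carried by $(0,\infty)$, where $x\mapsto1/x$ is continuous. Hence the ESD of $\Lambda_N$ converges almost surely to the stated $\rho$. Proposition 4.2 then gives the limit $\mu_\Sigma\boxtimes\rho$.

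If $\kappa=\infty$ and $\gamma<1$, then $\rho$ is supported on $[1/\gamma_+,1/\gamma_-]$. If $\kappa=\infty$ and $\gamma=1$, then $\rho(x)=\sqrt{4x-1}/(2\pi x^2)$ on $[1/4,\infty)$. This gives both tails for $\kappa=\infty$.

If $\kappa<\infty$, then

$$
\rho(x)=\frac{\theta^a}{\Gamma(c+1)\Gamma(\theta)}\,\frac{x^{-a-1}e^{-\theta/x}}{|U(\theta e^{i\pi}/x)|^2}.
$$

By (U2), the factor $|U|^{-2}$ tends to $\Gamma(\theta)^2/\Gamma(a)^2$ as $x\to\infty$. It is asymptotic to $(\theta/x)^{2c}$ as $x\to0^+$. Since $a=\frac\kappa{2\gamma}-\frac\kappa2$ and $a+2c=\theta+c=\frac\kappa{2\gamma}+\frac\kappa2$, these are the stated tails. ∎
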